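\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\WO}{\mathrm{WO}}

\begin{document}
\title{\Large A Linear Infinite Horizon Optimal Control Problem with Polyhedral State Constraints and Fixed Endpoint Whose Bellman Function Is Not Borel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.} We construct a controllable system $\dot x=Ax+Bu$ with integer data, controls in a cube and states in a polytope, for which the set of states that can be steered asymptotically to the origin is not a Borel set. With a linear integrand and any positive summable density, the Bellman function is not Borel even on a compact set on which it is finite. Hence no countable scheme of finite horizon problems yields this function everywhere, and no Borel system of conditions on a process and its multipliers is both necessary and sufficient for optimality. For continuous, control-affine problems with compact constraints and convexity in the control, we also give an exact formula for the Bellman function in terms of finite horizon problems. It involves all rates of convergence at infinity. Countably many rates suffice almost everywhere, but in general not everywhere.\\[2mm]
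\textbf{Keywords.} Optimal Control $\cdot$ Infinite Horizon $\cdot$ State Constraints $\cdot$ Bellman Function $\cdot$ Optimality Conditions $\cdot$ Analytic Sets
\end{abstract}

\section{Introduction}
Control problems in which the state must converge to a given point appear already in the book of Pontryagin et al.\ \cite{Pontryagin}. The examples of Halkin \cite{Halkin} showed that finite horizon results need not survive the passage to the infinite horizon. Since then, necessary conditions have been developed for free endpoints, for asymptotic endpoint constraints and for state constraints (cf.\ \cite{AseKry,BlotNgo,Khlopin,Basco}).

Tauchnitz \cite{Tauchnitz} treats state constraints together with a boundary condition at infinity, in the space of continuous functions converging at infinity. He proves a maximum principle under summability assumptions on the dynamics, and sufficient conditions under concavity assumptions. He then asks how finite and infinite horizon problems are related. He argues that the latter cannot be reduced to the former, because the time transformation produces a singularity, and he proposes the link with Bellman's principle as a further topic. His argument concerns one particular reduction. It leaves open whether another one works, and whether the gap between necessary and sufficient conditions can be closed. On a finite horizon it can be closed by convex duality (Vinter \cite{Vinter}).

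In this paper we show that both answers are negative for all Borel reductions and Borel conditions, already for an autonomous problem in which all data are linear. The set of initial states that possess an admissible process is convex, but it can be a complete analytic set. Whether a given process is optimal can be equivalent to whether a given ordering of the natural numbers is a well-ordering. The cause is the combination studied in \cite{Tauchnitz}: a boundary condition at infinity, with state constraints that are active at infinity. If either feature is removed from our linear problem, the Bellman function is Borel.

Non-Borel value functions are classical in stochastic dynamic programming (cf.\ \cite{BertsekasShreve}), where the data are arbitrary Borel functions. Here the data are finitely many integers. For constrained linear systems there are results on algorithmic hardness and undecidability \cite{Fijalkow,Lofberg}, but the properties considered there are Borel. We know of no earlier non-Borel example with linear dynamics and polyhedral constraints.

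Three ideas in the proof have predecessors. Skrzypczak \cite{Skrzypczak} encodes descending chains of an ordering in one monotone counter of an automaton, and Lemma \ref{LemmaWaste} is a convex counterpart of this. Placing states on a parabola, so that convex combinations can be detected, is a device from moment problems which Monniaux \cite{Monniaux} uses for transition systems. Finally, we use that a non-negative force can control an oscillator in long time but not in short time (cf.\ \cite{Saperstone}).

Section \ref{SectionProblem} states the problem and the main theorem, and Section \ref{SectionProof} contains the proof. Section \ref{SectionConditions} draws the consequences for approximation, optimality conditions and synthesis. In Section \ref{SectionRelation} we determine what finite horizon problems do tell about the infinite horizon.

\section{Problem Formulation and the Main Theorem}\label{SectionProblem}
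Let $\R_+=[0,\infty)$ and $\N=\{1,2,\dots\}$. By $\|\cdot\|$ we denote the maximum norm, and inequalities between vectors hold componentwise. The general problem is
\begin{equation}\label{General}
\begin{gathered}
J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty\omega(t)f\big(t,x(t),u(t)\big)\,dt\to\inf,\\
\dot x(t)=\varphi\big(t,x(t),u(t)\big),\qquad u(t)\in U,\qquad g\big(t,x(t)\big)\le0,\\
x(0)=x_0,\qquad \lim_{t\to\infty}h\big(t,x(t)\big)=0.
\end{gathered}
\end{equation}
Except in Example \ref{ExampleSummable}, we make the following assumptions.
\begin{enumerate}
\item[(A)] The density $\omega\in L_1(\R_+,\R)$ is positive. The set $U\subset\R^m$ is non-empty, compact and convex. The mappings $f,\varphi,g,h$ are continuous, $\varphi$ is affine in $u$, and $f$ is convex in $u$. There is a compact set $K\subset\R^n$ such that $g(t,x)\le0$ implies $x\in K$, and $f$ is bounded on $\R_+\times K\times U$.
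\end{enumerate}
Let $\mathscr P$ be the set of all processes on $\R_+$ that satisfy the second line of (\ref{General}). We use locally uniform convergence of the states and weak$^*$ convergence of the controls. By the standard existence theory (cf.\ \cite{Cesari}), $\mathscr P$ is compact and metrizable, and $J$ is lower semicontinuous on it. The same is true on every finite horizon.

\begin{definition}
A process in $\mathscr P$ is admissible for $x_0$ if it satisfies the third line of (\ref{General}). The set of all $x_0$ with an admissible process is denoted by $D$. The Bellman function $V(x_0)$ is the infimum of $J$ over these processes, with $V=+\infty$ outside $D$. An admissible process is a strong local minimizer if, for some $\varepsilon>0$, it minimizes $J$ among the processes that are admissible for the same $x_0$ and whose trajectories stay within distance $\varepsilon$ of its own.
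\end{definition}

Without the boundary condition at infinity, $D$ would be compact and $V$ lower semicontinuous. Our main result concerns the linear problem with fixed endpoint,
\begin{equation}\label{Linear}
\begin{gathered}
J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty\omega(t)\langle f,x(t)\rangle\,dt\to\inf,\\
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)\in[-1,1]^m,\qquad Gx(t)\le b,\\
x(0)=x_0,\qquad\lim_{t\to\infty}x(t)=0,
\end{gathered}
\end{equation}
where $K=\{x\,|\,Gx\le b\}$ is bounded and contains the origin. This problem is convex and its trajectories are uniformly bounded. Hence every strong local minimizer is a global one.

We recall some descriptive set theory from \cite{Kechris}. A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of the product with another Polish space. For instance, $D$ is analytic, since the boundary condition at infinity defines a Borel subset of $\mathscr P$. An analytic set is \emph{complete} if every analytic subset of $\{0,1\}^\N$ is its preimage under a continuous map. The complement of a complete analytic set is not analytic, so such a set is not Borel.

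Let $\LO\subset\{0,1\}^{\N\times\N}$ be the compact space of all strict linear orderings $\prec$ of $\N$. Let $\WO$ be the set of well-orderings, that is, of orderings without an infinite descending sequence. By the theorem of Lusin and Sierpi\'nski \cite[27.12]{Kechris}, the set $\LO\setminus\WO$ is complete analytic.

\begin{theorem}\label{Main}
There exist integer data $A,B,G,b,f$ for (\ref{Linear}), with $n=125$, $m=61$ and $(A,B)$ controllable, and continuous maps $\Gamma_0,\Gamma_1:\LO\to\R^n$, such that the following holds for every positive summable density $\omega$.
\begin{enumerate}
\item[(a)] The state $\Gamma_1(\prec)$ belongs to $D$ if and only if $\prec$ is not a well-ordering. Hence $D$ is complete analytic and not Borel.
\item[(b)] Every state $\Gamma_0(\prec)$ has an admissible process with $J=0$. There is a number $\delta>0$, depending only on $\omega$, with
\[
V\big(\Gamma_0(\prec)\big)=0\quad\text{on }\WO,\qquad V\big(\Gamma_0(\prec)\big)\le-\delta\quad\text{on }\LO\setminus\WO.
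\]
Hence $V$ is not Borel on the compact set $\Gamma_0(\LO)\subseteq D$.
\end{enumerate}
\end{theorem}

The proof passes through a version in discrete time.

\begin{theorem}\label{Discrete}
There exists an integer matrix $M$ with $26$ columns such that the initial points $\xi(0)$ of the sequences in $\R^{13}$ with
\begin{equation}\label{Path}
M\big(\xi(i),\xi(i+1)\big)\le0,\qquad i=0,1,\dots,
\end{equation}
and with $\xi(i)\to0$ form a complete analytic convex cone.
\end{theorem}

\begin{remark}
In (\ref{Linear}) the function $V$ is convex, and therefore continuous on the relative interior of $D$. Thus the irregular behavior necessarily takes place on the relative boundary of $D$. We have not tried to minimize the dimensions.
\end{remark}

\section{The Proof of the Main Theorem}\label{SectionProof}
We first encode an ordering in a time-dependent system with two states. The next three subsections remove the dependence on time, in such a way that all auxiliary states also tend to zero. Then we pass to continuous time.

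\subsection{Waste Removal and Well-Orderings}
Consider a stock of waste $y_k$ and a plant of capacity $z_k$. In period $k$ the plant removes at most the amount $c_kz_{k-1}$, and at most half of the stock. The capacity can only be reduced, and it must cover the remaining stock:
\begin{equation}\label{Waste}
y_k\ge\max\{y_{k-1}/2,\;y_{k-1}-c_kz_{k-1}\},\quad z_k\le z_{k-1}\quad(k\ge1),\qquad0\le y_k\le z_k\quad(k\ge0).
\end{equation}
We ask whether the plant can be closed down in the limit.

\begin{lemma}\label{LemmaWaste}
To every ordering $\prec$ in $\LO$ one can assign numbers $c_k=2^{-N_k}$, with integers $N_k\ge2$ depending continuously on $\prec$ and with $\sum c_k\le1$, such that:
\begin{enumerate}
\item[(a)] if $\prec$ is a well-ordering, every solution of (\ref{Waste}) with $z_0\le2y_0$ and $z_k\to0$ vanishes identically;
\item[(b)] otherwise, (\ref{Waste}) has a solution with $(y_0,z_0)=(1/2,1)$ and $z_k\to0$.
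\end{enumerate}
\end{lemma}

\textbf{Proof.} For $c>0$ the function $\pi_c(\eta)=\max\{\eta/2,\eta-c\}$ is a convex increasing bijection of $\R_+$, affine on either side of $2c$. Given $c_1,\dots,c_k$, put
\[
P_0=\mathrm{id},\qquad P_k=\pi_{c_k}\circ\dots\circ\pi_{c_1},\qquad Q_k(\lambda,\lambda')=\frac{P_k(\lambda')}{P_k(\lambda)}\quad(0<\lambda\le\lambda').
\]
Since $\pi_c(\eta)/\eta$ is non-decreasing in $\eta$,
\begin{equation}\label{Monotone}
Q_k(\lambda,\lambda')\ \text{ is non-decreasing in }k.
\end{equation}
We call $P_{k-1}^{-1}(2c_k)$ the break point of $c_k$. On an interval with no break point in its interior, every $P_k$ is affine.

\emph{Construction.} We proceed in rounds $l=1,2,\dots$ and start with $k_0=0$. Before round $l$ we have numbers $c_1,\dots,c_k$, where $k=k_{l-1}$, and \emph{markers} $1/2$, $1$ and $\mu_1,\dots,\mu_{l-1}\in(1/2,1)$. They satisfy
\begin{equation}\label{Invariant}
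\mu_i<\mu_j\iff j\prec i,\qquad\quad Q_k(\mu,\mu')\ge2\ \text{ for all markers }\mu<\mu'.
\end{equation}
The position of $l$ among $1,\dots,l-1$ determines adjacent markers $\mu<\mu'$ between which $\mu_l$ has to lie. We call them the left and the right neighbor of the round. Let $c$ be the power of two with $P_k(\mu)\le2c<2P_k(\mu)$. Then $2c<P_k(\mu')\le1$, and so $c\le1/4$.

Append the terms $c,c/2,\dots,c/2^{i-1}$ to the sequence. Because $\pi_c(2c)=c$, they all have the same break point $P_k^{-1}(2c)\in[\mu,\mu')$. Moreover,
\[
P_{k+i}(\mu)=2^{-i}P_k(\mu),\qquad P_{k+i}(\mu')\ge P_k(\mu')-2c>0.
\]
Take the least $i\ge1$ with $Q_{k+i}(\mu,\mu')\ge4$, put $k_l=k+i$, and define $\mu_l$ by
\begin{equation}\label{NewMarker}
Q_{k_l}(\mu,\mu_l)=2.
\end{equation}
Then $Q_{k_l}(\mu_l,\mu')\ge2$, and (\ref{Invariant}) is preserved by (\ref{Monotone}).

The first $l$ rounds depend only on the ordering of $1,\dots,l$. This gives the continuity. All break points are less than $1$, so $P_k(\lambda)=\lambda-c_1-\dots-c_k$ for $\lambda\ge1$. It follows that $\sum c_k\le1$ and $P_k(2)\ge1$.

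\emph{Proof of (a).} Take a non-zero solution with $z_0\le2y_0$. Then $z_0>0$, so all $y_k$ and $z_k$ are positive. Put $\lambda_k=P_k^{-1}(y_k/z_k)$. We have $\lambda_0\ge1/2$ and $\lambda_k\le2$. The first inequality in (\ref{Waste}) reads
\begin{equation}\label{Label}
z_kP_k(\lambda_k)\ge z_{k-1}P_k(\lambda_{k-1}).
\end{equation}
Since $z_k\le z_{k-1}$, the sequence $\lambda_k$ is non-decreasing. Let $\lambda$ be its limit. By (\ref{Label}) and (\ref{Monotone}), for $j<k$,
\[
\frac{z_j}{z_k}\le\prod_{i=j+1}^kQ_i(\lambda_{i-1},\lambda_i)\le Q_k(\lambda_j,\lambda_k)\le Q_k(\lambda_j,\lambda).
\]
To exclude $z_k\to0$, it suffices to find $j$ with $Q_k(\lambda_j,\lambda)\le2$ for all $k$. This is trivial if $\lambda=1/2$. Otherwise, since $\prec$ is a well-ordering, there is a largest marker $\mu$ strictly below $\lambda$. We distinguish two cases.

Suppose that $\mu$ is the left neighbor of infinitely many rounds $l$. For these rounds $\mu_l\ge\lambda$, and (\ref{NewMarker}) gives $Q_{k_l}(\mu,\lambda)\le2$. By (\ref{Monotone}) we get $Q_k(\mu,\lambda)\le2$ for all $k$. Any $j$ with $\lambda_j\ge\mu$ will do.

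Suppose that $\mu$ is the left neighbor of only finitely many rounds. Every sufficiently late round then has its right neighbor $\le\mu$ or its left neighbor $\ge\lambda$. So $(\mu,\lambda)$ contains only finitely many break points. Hence, for some $\varepsilon>0$, all $P_k$ are affine and non-negative on $[\lambda-2\varepsilon,\lambda]$. This implies $P_k(\lambda)\le2P_k(\lambda-\varepsilon)$. Any $j$ with $\lambda_j\ge\lambda-\varepsilon$ will do.

\emph{Proof of (b).} There are indices $l_1<l_2<\dots$ with $l_{i+1}\prec l_i$. Thus $1/2<\mu_{l_1}<\mu_{l_2}<\dots<1$. Put $\lambda_k=1/2$ for $k<k_{l_1}$, and $\lambda_k=\mu_{l_i}$ for $k_{l_i}\le k<k_{l_{i+1}}$. Starting from $z_0=1$, define $z_k$ by equality in (\ref{Label}), and let $y_k=z_kP_k(\lambda_k)$. This solves (\ref{Waste}). By (\ref{Invariant}), we have $z_k\le z_{k-1}/2$ whenever $k=k_{l_i}$. \hfill$\square$

\subsection{A Linear System That Reads a Word}
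We now store the sequence $(c_k)$ in the initial state of an autonomous system. Vectors in $\R^3$ are written $w=(w_0,w_1,w_2)$. Put
\[
\psi(\theta)=(1,\theta,\theta^2),\qquad\ell_\eta(w)=\eta^2w_0-2\eta w_1+w_2,
\]
so that $\ell_\eta(\psi(\theta))=(\theta-\eta)^2$. Let $\mathscr K$ be the convex cone generated by the linearly independent vectors $(1,0,0)$, $(1,1/2,0)$ and $(1,1,1)$. It contains $\psi(\theta)$ for $\theta\in[0,1]$, with the coefficients $(1-\theta)^2$, $2\theta(1-\theta)$ and $\theta^2$. On the generators, $\ell_\eta$ takes the values $\eta^2$, $\eta(\eta-1)$ and $(\eta-1)^2$. Hence every $w\in\mathscr K$ satisfies
\begin{equation}\label{Cone}
\ell_1(w)\ge0,\qquad|\ell_\eta(w)|\le w_0\ \text{ for }\eta\in[0,1],\qquad\ell_\eta(w)\ge9w_0\ \text{ for }\eta\notin(-3,4).
\end{equation}

We use five letters $\sigma\in\{0,1,2,3,4\}$, named $\mathsf I$ (initialize), $\mathsf H$ (halve), $\mathsf D$ (double), $\mathsf E$ (emit) and $\mathsf W$ (wait). Let $\kappa_{\mathsf H}=1/2$, $\kappa_{\mathsf D}=2$, and $\kappa_\sigma=1$ for the other letters. Let $T_\sigma$ be the invertible rational matrix with $T_\sigma\psi(\theta)=\psi\big((4\sigma+\theta)/17\big)$ for all $\theta$.

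A state $(w,v)\in\R^3\times\R^2$ may be followed by $(w^+,v^+)$ if there are vectors $w^\sigma\in\mathscr K$ and $v^\sigma\in[0,w_0^\sigma]^2$ with
\begin{equation}\label{Reader}
w=\sum_\sigma T_\sigma w^\sigma,\quad v=\sum_\sigma v^\sigma,\qquad w^+=\sum_\sigma\kappa_\sigma w^\sigma,\quad v^+=\sum_\sigma\big(\kappa_\sigma^2v_1^\sigma,\kappa_\sigma^3v_2^\sigma\big).
\end{equation}
For an infinite word $\sigma_0\sigma_1\dots$ we define
\[
\theta_i=\sum_{j=0}^\infty4\sigma_{i+j}17^{-j-1}\in[0,1],\qquad\varrho_0=1,\qquad\varrho_{i+1}=\kappa_{\sigma_i}\varrho_i.
\]

\begin{lemma}\label{LemmaReader}
Let $\varrho_i\le1$ for all $i$. Then (\ref{Reader}) has exactly one infinite solution with $w(0)=\psi(\theta_0)$ and $v(0)=(1,1)$, namely
\[
w(i)=\varrho_i\psi(\theta_i),\qquad v(i)=(\varrho_i^2,\varrho_i^3).
\]
In the step from $i$ to $i+1$, the vector $(w_0^\sigma,v_1^\sigma,v_2^\sigma)$ equals $\varrho_i\psi(\varrho_i)$ for $\sigma=\sigma_i$ and is zero for $\sigma\ne\sigma_i$.
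\end{lemma}

\textbf{Proof.} The stated sequence is a solution because $17\theta_i=4\sigma_i+\theta_{i+1}$. Now take any solution. Put $L_i=\ell_{\theta_i}(w(i))$, and let $\varepsilon_i=\sum_{\sigma\ne\sigma_i}w_0^\sigma$ be the weight given to wrong letters in step $i$. The identity
\[
17^2\,\ell_{\theta_i}\circ T_\sigma=\ell_{\theta_{i+1}+4(\sigma_i-\sigma)}
\]
holds on all vectors $\psi(\theta)$, hence on $\R^3$. With (\ref{Cone}) we obtain
\[
17^2L_i\ge\ell_{\theta_{i+1}}(w^{\sigma_i})+9\varepsilon_i,\qquad L_{i+1}\le\kappa_{\sigma_i}\ell_{\theta_{i+1}}(w^{\sigma_i})+2\varepsilon_i.
\]
Since $\kappa_{\sigma_i}\ge1/2$, this gives $L_{i+1}\le17^2\kappa_{\sigma_i}L_i-\varepsilon_i$.

We have $L_0=0$, so all $L_i\le0$. If some $\varepsilon_i$ were positive, then $L_{i+1}<0$, and $|L_j|$ would grow by a factor of more than $100$ in every later step. This contradicts $|L_j|\le w_0(j)\le2^j$, which follows from (\ref{Cone}) and (\ref{Reader}). Thus $w^\sigma=0$ and $v^\sigma=0$ for $\sigma\ne\sigma_i$. As $T_{\sigma_i}$ is invertible, the assertion follows by induction. \hfill$\square$

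\subsection{Multiplication by a Vanishing Signal}
The bound $c_kz_{k-1}$ in (\ref{Waste}) is now a product of two states, and we must express it by linear inequalities. We cannot use the states of (\ref{Reader}) to switch constraints on $z$ on and off, because $z$ may tend to zero much more slowly than they do. Instead, the controller splits a small emitted vector into two parts, and one of them is amplified by exactly the factor $1/c_k$.

Let $\Delta=\mathrm{diag}(1,2,4)$, so that $\Delta\psi(\theta)=\psi(2\theta)$. For $j=1,2$ we consider states $p^j\in\mathscr K$ with
\begin{equation}\label{Amplifier}
(p^j)^+=j\,\Delta\big(p^j-d^j\psi(1)\big)+e^j,\qquad0\le d^j\le p_0^j,\qquad e^j\ge0.
\end{equation}

\begin{lemma}\label{LemmaAmplifier}
Let $c=2^{-N}$ with $N\in\N$. Consider (\ref{Amplifier}) with $e^1=e^2=0$ for states $p^j(i)\in\mathscr K$, $i=0,\dots,N+1$. The solutions with $p^1(0)+p^2(0)=c\,\psi(c)$ are exactly
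\[
p^1(i)=(c-\alpha)\psi(2^ic),\qquad p^2(i)=2^i\alpha\,\psi(2^ic)\quad(0\le i\le N),\qquad p^1(N+1)=p^2(N+1)=0,
\]
where $0\le\alpha\le c$.
\end{lemma}

\textbf{Proof.} These sequences are solutions, with $d^j(i)=0$ for $i<N$ and $d^j(N)=p^j_0(N)$. Conversely, take any solution. From $\ell_{2\eta}\circ\Delta=4\ell_\eta$ and (\ref{Cone}) we get
\[
0\le(4j)^{-N}\ell_1\big(p^j(N)\big)=\ell_c\big(p^j(0)\big)-\sum_{i=0}^{N-1}(4j)^{-i}(1-2^ic)^2d^j(i),\qquad j=1,2.
\]
We add the two inequalities. Since $\ell_c(\psi(c))=0$, it follows that $d^j(i)=0$ for $i<N$. Therefore $p^1(N)+2^{-N}p^2(N)=c\,\psi(1)$. The vector $\psi(1)$ spans an extreme ray of $\mathscr K$, so both $p^j(N)$ are non-negative multiples of it. This proves the formula for $i\le N$. Finally, $p^j(N+1)$ is a non-negative multiple of $(1,2,4)$. It is zero because $w_1\ge w_2$ on $\mathscr K$. \hfill$\square$

\subsection{The Discrete Time System}
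The complete state is $\xi=(w,v,p^1,p^2,y,z)\in\R^{13}$. A step from $\xi$ to $\xi^+$ is allowed if there are auxiliary variables $w^\sigma,v^\sigma,d^j,e^j$ and $s$ such that (\ref{Reader}), (\ref{Amplifier}) and the following conditions hold:
\begin{equation}\label{Coupling}
\begin{gathered}
e^1+e^2=\big(w_0^{\mathsf E},v_1^{\mathsf E},v_2^{\mathsf E}\big),\qquad0\le s\le w_0^{\mathsf I},\qquad p_0^2\le z,\qquad0\le y\le z,\\
y^+\ge y/2,\qquad y^+\ge y-e_0^2+s/2,\qquad z^+\le z+s.
\end{gathered}
\end{equation}
Here $p_0^2$ and $e_0^2$ are the first components of $p^2$ and $e^2$. All conditions are linear and homogeneous with rational coefficients. Eliminating the auxiliary variables gives a system $M(\xi,\xi^+)\le0$ with an integer matrix $M$. An infinite solution of (\ref{Path}) is called a \emph{path}.

Given $\prec$, take $c_k=2^{-N_k}$ from Lemma \ref{LemmaWaste} and put $N_0=0$. We form the word that consists of the letter $\mathsf I$ followed by blocks $k=1,2,\dots$. Block $k$ consists of
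\begin{enumerate}
\item $|N_k-N_{k-1}|$ equal letters, $\mathsf H$ or $\mathsf D$, which bring $\varrho$ to the value $c_k$;
\item one letter $\mathsf E$;
\item $N_k+1$ letters $\mathsf W$.
\end{enumerate}
Then $\varrho_i\le1$, and $\varrho_i\to0$ because $c_k\to0$. The number $\theta_0$ depends continuously on $\prec$. So do the two initial states
\[
\xi^0_\prec=\big(\psi(\theta_0),(1,1),0,0,0,0\big),\qquad\xi^1_\prec=\big(\psi(\theta_0),(1,1),0,0,1/2,1\big).
\]
We call a path \emph{normalized} if it lies in $[0,1]^{13}$ and tends to zero.

\begin{lemma}\label{LemmaDiscrete}
\begin{enumerate}
\item[(a)] For every ordering $\prec$, a normalized path starts at $\xi^0_\prec$.
\item[(b)] Let $\prec$ be a well-ordering. Then no path from $\xi^1_\prec$ tends to zero, and $z\equiv0$ on every path from $\xi^0_\prec$ that tends to zero.
\item[(c)] Let $\prec$ not be a well-ordering. Then each of $\xi^0_\prec$ and $\xi^1_\prec$ is the initial point of a normalized path with $z(1)=\dots=z(4)=1$.
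\end{enumerate}
\end{lemma}

\textbf{Proof.} Take a path from one of the two states. By Lemma \ref{LemmaReader}, $s=0$ except in the first step. Also $e^1=e^2=0$ except at the letters $\mathsf E$, where $e^1+e^2=c_k\psi(c_k)$. By induction and Lemma \ref{LemmaAmplifier}, $p^1=p^2=0$ before each letter $\mathsf E$, and the lemma describes $p^1,p^2$ in the rest of the block. Its parameter $\alpha=\alpha_k$ is the value of $e_0^2$ at the letter $\mathsf E$.

Let $(y_0,z_0)$ be the value of $(y,z)$ after the first step, and $(y_k,z_k)$ its value at the end of block $k$. After the first step, $z$ is non-increasing. In block $k$ the component $p_0^2$ attains the value $\alpha_k/c_k$, so $\alpha_k\le c_kz_{k-1}$. The component $y$ can decrease only at the letters $\mathsf E$. Hence $(y_k,z_k)$ solves (\ref{Waste}). The first step gives $z_0\le z(0)+s=2y(0)+s\le2y_0$, and $y_0\ge1/2$ for the initial state $\xi^1_\prec$. Now (b) follows from Lemma \ref{LemmaWaste}(a).

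Conversely, let $(y_k,z_k)$ solve (\ref{Waste}) with $z_0\le1$ and $z_k\to0$. In block $k$ choose $\alpha_k=c_kz_{k-1}\le c_k$. Change $y$ to $y_k$ at the letter $\mathsf E$, and change $z$ to $z_k$ in the last step of the block. These steps satisfy (\ref{Coupling}). During block $k$ all components lie between $0$ and $\max\{2^{-N_{k-1}},c_k,z_{k-1}\}$, so they tend to zero.

For (a) we use the zero solution and $s=0$. For (c) we use the solution of Lemma \ref{LemmaWaste}(b). Its initial value $(1/2,1)$ is reached in the first step with $s=1$ from $\xi^0_\prec$, and with $s=0$ from $\xi^1_\prec$. The first block has at least six letters, so $z(1)=\dots=z(4)=1$. \hfill$\square$\\

The cone in Theorem \ref{Discrete} is the projection of a Borel set of sequences, and hence analytic. Its preimage under the map $\prec\,\mapsto\xi^1_\prec$ is $\LO\setminus\WO$. This proves Theorem \ref{Discrete}.

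\subsection{Passage to Linear Differential Equations}
In continuous time we need a clock. Its phase must be beyond the influence of the controller, while its amplitude must be able to tend to zero as slowly as desired.

For each residue $j$ modulo $4$ we introduce scalar states $q_j,\dot q_j,\gamma_j,r_j,\dot r_j$ and states $X_j,\dot X_j\in\R^{13}$. The controls are $\dot\gamma_j$, $\ddot r_j$ and $\ddot X_j$. The remaining differential equation is
\begin{equation}\label{Oscillator}
\ddot q_j+q_j=\gamma_j.
\end{equation}
This is a controllable linear system with $124$ states and $60$ controls. With a constant $C\in\N$ and $\mathbf 1=(1,\dots,1)$, the state constraints are
\begin{gather}
\gamma_j\ge0,\qquad\dot r_j\le0,\qquad q_j\le r_j,\qquad\|\dot X_j\|\le C\gamma_j,\label{Clock}\\
r_{j+1}-\dot q_{j+1}\le C(r_j-q_j),\qquad M(X_j,X_{j+1})\le C(r_j-q_j)\mathbf 1.\label{Handover}
\end{gather}
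They define a polyhedral cone. Put $t_k=k\pi/2$. Whenever $j$ and $k$ occur together, $j$ is the residue of $k$.

\begin{lemma}\label{LemmaClock}
There exist $C,C_0\in\N$ and an affine map $\iota:\R^{13}\to\R^{124}$ with the following properties.
\begin{enumerate}
\item[(a)] Let a trajectory start at $\iota(\xi)$ and satisfy (\ref{Clock}), (\ref{Handover}) on $\R_+$. Then $X_j$ has a constant value $\xi(k)$ on $[t_k,t_{k+1}]$, and these values form a path with $\xi(0)=\xi$.
\item[(b)] Every normalized path arises in this way from a trajectory that tends to zero and whose states and controls are bounded by $C_0$. Along this trajectory $X_j\ge0$, and $(X_1,X_2,X_3,X_0)=\big(\xi(1),\dots,\xi(4)\big)$ on $[2\pi,2\pi+1/2]$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} We begin with (b), which also defines $\iota$. Fix a smooth even function $\beta\ge0$ with support in $[-1/4,1/4]$ and $\int\beta(s)\cos s\,ds=1$. Put
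\[
\chi(s)=\frac{1}{\|\beta\|_{L_1}}\int_{-\infty}^s\beta(s')\,ds',\qquad Y(s)=\int_{-\infty}^s\sin(s-s')\beta(s')\,ds'.
\]
Then $\ddot Y+Y=\beta$. We have $Y=0$ for $s\le-1/4$ and $Y=\sin s$ for $s\ge1/4$. In between, $Y$ is non-decreasing, so $0\le Y\le1/4$ there.

Given a normalized path, put $\xi(k)=0$ for $k<0$ and define the amplitudes
\[
a_k=1\quad(k\le3),\qquad a_k=\max\Big\{2^{-1/4}a_{k-1},\;\sup_{i\ge k}\|\xi(i)\|\Big\}\quad(k\ge4).
\]
They are non-increasing and tend to zero. Moreover, $\|\xi(k)\|\le a_k$ and $a_{k+4}\ge a_k/2$. For $k\ge-3$ and $t=t_k+s$ with $0\le s\le2\pi$, write $a=a_k$, $a'=a_{k+4}$, and set
\begin{align*}
q_j(t)&=a\sin s+(a-a')Y(s-\pi)+\frac{a}{40}\Big[Y\big(s-\tfrac{3\pi}4\big)+Y\big(s-\tfrac{7\pi}4\big)\Big],\\
\gamma_j(t)&=(a-a')\beta(s-\pi)+\frac{a}{40}\Big[\beta\big(s-\tfrac{3\pi}4\big)+\beta\big(s-\tfrac{7\pi}4\big)\Big],\\
r_j(t)&=a+(a'-a)\,\chi\big(s-\tfrac{7\pi}4\big),\\
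X_j(t)&=\xi(k)+\big(\xi(k+4)-\xi(k)\big)\,\chi\big(s-\tfrac{7\pi}4\big).
\end{align*}
Since $\pi/4-1/4>1/2$, we have
\begin{equation}\label{Ends}
(q_j,\gamma_j,r_j,X_j)=\begin{cases}\big(a\sin s,\,0,\,a,\,\xi(k)\big),&0\le s\le\pi/2+1/2,\\ \big(a'\sin s,\,0,\,a',\,\xi(k+4)\big),&2\pi-1/2\le s\le2\pi.\end{cases}
\end{equation}
Hence the pieces form a smooth solution of (\ref{Oscillator}). On $[t_k,t_{k+4}]\cap\R_+$, all states and controls, for all four residues, are bounded by $C_0a_k$. The constant $C_0\in\N$ does not depend on the path. In particular, the trajectory tends to zero. The assertions on $X_j$ in (b) follow from its formula.

At $t=0$ we have $\dot q_0=r_0=1$, $X_0=\xi(0)$ and $X_1=X_2=X_3=0$. The other components are independent of the path, because $a_k=1$ for $k\le3$. So the initial state is an affine function $\iota(\xi(0))$.

It remains to check the constraints. Clearly $\gamma_j\ge0$ and $\dot r_j\le0$. Also $\|\dot X_j\|\le C\gamma_j$ for large $C$, since $\|\xi(k+4)-\xi(k)\|\le2a$. For the other constraints we consider two ranges of $s$.

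Let $|s-\pi/2|\le1/2$. By (\ref{Ends}), applied to $j$ and to $j+1$,
\[
r_j-q_j=a_k(1-\sin s),\qquad r_{j+1}-\dot q_{j+1}=a_{k+1}(1-\sin s),\qquad(X_j,X_{j+1})=\big(\xi(k),\xi(k+1)\big).
\]
Thus $q_j\le r_j$ and the first inequality in (\ref{Handover}) hold. The second one holds for $k\ge0$, since we have a path. For $k=-3,-2$ the present range lies in $t<0$. For $k=-1$ it requires $M(\xi(-1),\xi(0))\le0$, which fails with $\xi(-1)=0$. We deal with this first time interval by moving the origin of time below.

Let $|s-\pi/2|>1/2$. We claim that $r_j-q_j\ge a/20$. The last term in $q_j$ is at most $a/20$ in absolute value. Without this term, the difference $r_j-q_j$ is
\begin{itemize}
\item at least $a(1-\cos\frac12)\ge a/10$ for $s\le\pi-1/4$;
\item at least $a-a/4-a/8$ for $|s-\pi|\le1/4$;
\item equal to $r_j-a'\sin s\ge a/2$ for $s\ge\pi+1/4$.
\end{itemize}
This proves the claim. The left-hand sides in (\ref{Handover}) are bounded by a fixed multiple of $a$. So (\ref{Handover}) holds in this range for large $C$, independently of the path.

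We have shown that all constraints hold for $t>1/2$, and by continuity for $t\ge1/2$. \emph{From now on, and in the statement of the lemma, the initial time is $t=1/2$ in the present time scale.} Thus $\R_+$ is replaced by $[1/2,\infty)$, the interval $[t_0,t_1]$ by $[1/2,t_1]$, and $\iota(\xi(0))$ is defined as the state at $t=1/2$. The system is autonomous, so this is only a shift. The new initial state is again an affine function of $\xi(0)$ alone. Indeed, at this time $s\le3\pi/2+1/2<7\pi/4-1/4$ for all four residues, so no $X_j$ has begun to move. It satisfies
\[
q_0=\sin\tfrac12,\qquad\dot q_0=\cos\tfrac12,\qquad r_0=1,\qquad X_0=\xi(0).
\]
This proves (b).

For (a), let $t'$ be the left endpoint of the $k$-th interval, so $t'=1/2$ for $k=0$ and $t'=t_k$ otherwise. We show by induction that
\begin{equation}\label{Induction}
q_j(t')\cos(t_{k+1}-t')+\dot q_j(t')\sin(t_{k+1}-t')\ge r_j(t').
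\end{equation}
For $k=0$ both sides equal $1$. If (\ref{Induction}) holds, then (\ref{Clock}) and the variation of constants formula give
\[
r_j(t')\ge r_j(t_{k+1})\ge q_j(t_{k+1})\ge r_j(t')+\int_{t'}^{t_{k+1}}\sin(t_{k+1}-t)\gamma_j(t)\,dt.
\]
Since $\gamma_j\ge0$, equality holds throughout. Hence $\gamma_j=0$ on $[t',t_{k+1}]$, and $X_j$ is constant there. Moreover, $q_j=r_j$ at $t_{k+1}$. At this time (\ref{Handover}) gives $\dot q_{j+1}\ge r_{j+1}$, which is (\ref{Induction}) for $k+1$. It also gives $M\big(\xi(k),\xi(k+1)\big)\le0$. \hfill$\square$

\subsection{Completion of the Proof}
As explained in the last proof, Lemma \ref{LemmaClock} uses the time of problem (\ref{Linear}) increased by $1/2$. In the time of (\ref{Linear}), the intervals of part (a) still cover $\R_+$, and the last interval in part (b) is $[2\pi-1/2,2\pi]$.

We add one state $\zeta$, with control $\dot\zeta$, and require that $\zeta$ does not exceed the $z$-component of any of $X_0,\dots,X_3$. We also add the state constraint $\|x\|\le C_0$ and bound all controls by $C_0$. After multiplying $B$ by $C_0$, the control set is $[-1,1]^{61}$. With the integrand $\langle f,x\rangle=-\zeta$ we obtain a problem (\ref{Linear}) with integer data, $n=125$ and $(A,B)$ controllable. Put
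\[
\Gamma_0(\prec)=\big(\iota(\xi^0_\prec),0\big),\qquad\Gamma_1(\prec)=\big(\iota(\xi^1_\prec),0\big).
\]
These maps are continuous. By Lemma \ref{LemmaClock}(a), an admissible process for one of these states yields a path that tends to zero. By Lemma \ref{LemmaClock}(b), a normalized path yields an admissible process with $\zeta\equiv0$. Therefore Lemma \ref{LemmaDiscrete} proves part (a) of Theorem \ref{Main} and the first assertion of part (b).

Let $\prec$ be a well-ordering, and take an admissible process for $\Gamma_0(\prec)$. At every time, one of the $X_j$ is a point of the associated path. Its $z$-component is zero by Lemma \ref{LemmaDiscrete}(b). Hence $\zeta\le0$ and $J\ge0$, and so $V(\Gamma_0(\prec))=0$.

If $\prec$ is not a well-ordering, we use the path of Lemma \ref{LemmaDiscrete}(c). On $[2\pi-1/2,2\pi]$ all four $z$-components equal $1$. Thus we may take
\[
\zeta(t)=\max\{0,\;1/4-|t-2\pi+1/4|\}.
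\]
This gives $J=-\delta$ with $\delta=\int_0^\infty\omega(t)\zeta(t)\,dt>0$. Theorem \ref{Main} is proved.

\section{Approximation, Optimality Conditions and Synthesis}\label{SectionConditions}
An optimality condition usually asserts that multipliers with certain properties exist. The following definition describes this form.

\begin{definition}
A Borel criterion consists of a standard Borel space $\mathscr Y$ and a Borel set $\mathscr B\subseteq\mathscr P\times\mathscr Y$. A process satisfies the criterion if it belongs to the projection of $\mathscr B$.
\end{definition}

The elements of $\mathscr Y$ may comprise adjoints of locally bounded variation, measures with mass at infinity, continuously differentiable verification functions, and sequences of such objects. The adjoint equation, the maximum condition and Hamilton--Jacobi inequalities are Borel conditions. So are transversality conditions stated by limits, lower limits or upper limits along the process. The definition does not cover multipliers from arbitrary non-separable spaces, or conditions that quantify over all admissible competitors.

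\begin{corollary}\label{Consequences}
In the problem of Theorem \ref{Main}:
\begin{enumerate}
\item[(a)] The function $V$ cannot be obtained from Borel functions by repeated pointwise limits, suprema and infima of sequences. In particular, it cannot be obtained in this way from the Bellman functions of finite horizon problems that satisfy (A) and have closed terminal sets and lower semicontinuous terminal costs.
\item[(b)] There is no Borel criterion that an admissible process satisfies if and only if it is a strong local minimizer.
\item[(c)] There is no Borel map that assigns to every $x_0\in\Gamma_0(\LO)$ an admissible process with $J<V(x_0)+\delta$.
\end{enumerate}
\end{corollary}

\textbf{Proof.} The operations in (a) preserve Borel measurability, and the finite horizon Bellman functions are lower semicontinuous.

If there were a criterion as in (b), the set of all minimizers would be analytic in $\mathscr P$. By Theorem \ref{Main}(b), $\prec$ is a well-ordering if and only if there is a minimizer with $x(0)=\Gamma_0(\prec)$ and $J=0$. Then $\WO$ would be analytic, which is false.

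For a map as in (c), the process assigned to $\Gamma_0(\prec)$ would satisfy $J\ge0$ exactly for well-orderings. Then $\WO$ would be Borel. \hfill$\square$\\

The maximum principle in \cite{Tauchnitz} requires, among other things, that $\|\varphi\|$ and $\|\varphi_x\|$ are summable along the process. This fails in Theorem \ref{Main}, since $A\ne0$. The next example shows that, with time-dependent data, these assumptions do not remove the obstruction.

\begin{example}\label{ExampleSummable}
Given $\prec$, take $c_k$ from Lemma \ref{LemmaWaste} and $\beta$ from the proof of Lemma \ref{LemmaClock}. The states are $y^0,y^1,z$, with upper indices read modulo $2$. We minimize $-\int_0^\infty\omega(t)z(t)\,dt$ over bounded controls $u\in\R^2\times\R_+$, subject to
\begin{gather*}
\dot y^0=\min\{\sin\pi t,0\}\,u_0,\qquad\dot y^1=\max\{\sin\pi t,0\}\,u_1,\qquad\dot z=-u_2,\\
z(0)=2y^0(0),\qquad\lim_{t\to\infty}\big(y^0(t),y^1(t),z(t)\big)=0,\\
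\sum_{k=1}^\infty e^{-k}\beta(t-k)\,\big(y^{k-1}/2-y^k,\;\;y^{k-1}-c_kz-y^k,\;\;y^{k-1}-z\big)\le0.
\end{gather*}
The dynamics do not depend on the state and vanish along the zero process. So the zero process satisfies the summability assumptions of \cite{Tauchnitz}.

For any admissible process, $y_k=y^k(k)=y^k(k+1)$ and $z_k=z(k+1)$ solve (\ref{Waste}), with $z_0\le z(0)=2y_0$. If $\prec$ is a well-ordering, Lemma \ref{LemmaWaste}(a) gives $y_0=0$, and hence $z\equiv0$. Otherwise, we realize the solution of Lemma \ref{LemmaWaste}(b) by moving the states only on the intervals $[k+1/4,k+3/4]$. This process has $J<0$. By convexity, the zero process is a strong local minimizer if and only if $\prec$ is a well-ordering.
\end{example}

\section{The Relation between Finite and Infinite Horizon}\label{SectionRelation}
We return to problem (\ref{General}) under assumption (A). The arguments of this section are standard. They show how much of the finite horizon approach remains valid.

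A \emph{schedule} is a sequence $\tau=(T_1<T_2<\dots)$ in $\N$. It prescribes a rate of convergence through the state constraints
\begin{equation}\label{Schedule}
\big\|h\big(t,x(t)\big)\big\|\le1/i\quad\text{for }t\ge T_i,\qquad i=1,2,\dots
\end{equation}
Let $V_{\tau,k}$ be the Bellman function of the problem on $[0,T_k]$ in which (\ref{Schedule}) replaces the boundary condition at infinity. It is lower semicontinuous and depends only on $T_1,\dots,T_k$. We put
\[
\varepsilon(T)=\sup_{\R_+\times K\times U}|f(t,x,u)|\cdot\int_T^\infty\omega(t)\,dt.
\]

\begin{theorem}\label{Relation}
\begin{enumerate}
\item[(a)] For every $x_0$ we have $\displaystyle V(x_0)=\inf_\tau\lim_{k\to\infty}V_{\tau,k}(x_0)$.
\item[(b)] For every finite Borel measure $\nu$ on $\R^n$ there are schedules $\tau^1,\tau^2,\dots$ such that
\begin{equation}\label{DoubleLimit}
V(x_0)=\lim_{j\to\infty}\lim_{k\to\infty}V_{\tau^j,k}(x_0)
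\end{equation}
for $\nu$-almost all $x_0$. In problem (\ref{Linear}) there are schedules for which (\ref{DoubleLimit}) holds on the whole relative interior of $D$.
\item[(c)] In problem (\ref{Linear}) let all components of $b$ be positive, so that the state constraints are inactive at infinity. Then there is a compact set $E$ such that the Bellman functions $V_E^T$ of the problems on $[0,T]$ with $x(T)\in E$ converge to $V$ everywhere as $T\to\infty$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} (a) Let $V_\tau$ be the Bellman function of the infinite horizon problem with the constraints (\ref{Schedule}). A process satisfies the boundary condition at infinity if and only if it obeys some schedule. Hence $V=\inf_\tau V_\tau$. Restricting processes to $[0,T_k]$ gives
\begin{equation}\label{Restriction}
V_{\tau,k}\le V_\tau+\varepsilon(T_k).
\end{equation}
Conversely, let $L=\liminf_kV_{\tau,k}(x_0)$ be finite. Take minimizers along a subsequence that attains $L$. A further subsequence converges on every bounded interval to a process that obeys (\ref{Schedule}). By lower semicontinuity, its cost on $[0,T]$ is at most $L+\varepsilon(T)$ for every $T$. Thus $V_\tau(x_0)\le L$, and so $V_{\tau,k}\to V_\tau$.

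(b) By the convergence just proved, $(x_0,\tau)\mapsto V_\tau(x_0)$ is Borel. For a rational number $\alpha$, the set $\{V<\alpha\}$ is the projection of $\{(x_0,\tau)\,|\,V_\tau(x_0)<\alpha\}$. The Jankov--von Neumann theorem \cite[18.1, 21.10]{Kechris} gives a universally measurable map $x_0\mapsto\tau(x_0)$ on $\{V<\alpha\}$ with $V_{\tau(x_0)}(x_0)<\alpha$.

For $l\in\N$ choose a schedule $\tau$ with $\nu\{x_0\,|\,T_i(x_0)>T_i\}\le2^{-i-l}$ for all $i$. Enlarging a schedule does not increase $V_\tau$. Hence $V_\tau<\alpha$ on $\{V<\alpha\}$, apart from a set of measure at most $2^{-l}$. Enumerate the schedules obtained for all $\alpha$ and $l$, and let $\tau^j$ be the componentwise maximum of the first $j$ of them. Then $V_{\tau^j}$ decreases to a function $W\ge V$ with $W=V$ almost everywhere.

In problem (\ref{Linear}), let $\nu$ have atoms at a countable dense subset of the relative interior of $D$. The functions $V$ and $W$ are convex and bounded below. They are finite on the convex hull of this subset, which is the relative interior of $D$. There they are continuous, and hence equal.

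(c) This is the terminal set argument of predictive control (cf.\ \cite{Mayne}). Let $S$ be the sum of the controllable subspace and the stable subspace of $A$. The system induced on $\R^n/S$ is uncontrolled and has no eigenvalue with negative real part. So every trajectory that tends to zero lies in $S$. On $S$ the system is stabilizable. Hence there is a compact neighborhood $E$ of $0$ in $S$ from which a linear feedback steers to zero within the constraints.

Every admissible process satisfies $x(T)\in E$ for large $T$, which gives $\limsup_TV_E^T\le V$. Every process on $[0,T]$ that ends in $E$ has an admissible extension, which gives $V\le V_E^T+\varepsilon(T)$. \hfill$\square$\\

By Theorem \ref{Main}, the infimum in (a) cannot in general be restricted to countably many schedules, the exceptional set in (b) cannot be removed, and (c) fails for state constraints that are active at infinity.

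Part (a) does yield a necessary and sufficient optimality condition, but a transfinite one. Let $\mathscr T(x_0,\alpha)$ be the tree of all finite sequences $T_1<\dots<T_k$ with $V_{\tau,i}(x_0)\le\alpha+\varepsilon(T_i)$ for $i=1,\dots,k$. A tree on $\N$ without an infinite branch has a countable ordinal as its rank. The trees of rank at most a given countable ordinal form a Borel set (cf.\ \cite{Kechris}).

\begin{corollary}
An admissible process for $x_0$ with cost $J_*$ is a global minimizer if and only if, for every $\alpha<J_*$, the tree $\mathscr T(x_0,\alpha)$ has no infinite branch. In the problem of Theorem \ref{Main}, no countable ordinal bounds the ranks of these trees for all minimizers.
\end{corollary}

\textbf{Proof.} An infinite branch $\tau$ gives $V(x_0)\le V_\tau(x_0)\le\alpha$. If $V(x_0)<\alpha$, then $V_\tau(x_0)<\alpha$ for some $\tau$, and $\tau$ is a branch by (\ref{Restriction}). This proves the equivalence. The tree $\mathscr T(\Gamma_0(\prec),-\delta/2)$ is a Borel function of $\prec$, and it has no infinite branch exactly for well-orderings. A countable bound on the ranks would therefore make $\WO$ a Borel set. \hfill$\square$

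\section{Conclusions}
A boundary condition at infinity, together with state constraints that are active there, can make the Bellman function of a linear problem non-Borel. In this precise sense the infinite horizon problem cannot be reduced to finite horizon problems, as was suggested in \cite{Tauchnitz}. Under assumption (A), finite horizon problems still determine the Bellman function, but in general all rates of convergence must be taken into account.

A Borel system of necessary and sufficient conditions therefore needs assumptions beyond linearity, convexity and controllability. Theorem \ref{Relation} points to three settings in which the obstruction disappears: a prescribed rate of convergence, state constraints that are inactive at infinity, and initial states in the relative interior of $D$ (the last two for the linear problem). The smallest dimension in which Theorem \ref{Main} holds remains open.

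\end{document}
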